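# What Is Foresight Worth? A Sharp Movement-Budget Exchange Rate for Tracking a Random Walk

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner whose total movement is capped at $S$ may lose a moving target because it cannot predict the target, or because it cannot afford to follow it. We measure the first effect exactly when the target is a random walk on the line. Our main result is that knowing the entire future is worth at most a factor

$$\kappa=\frac{\Gamma(1/4)^4}{8\pi^2}=2.188\ldots$$

of budget. To leading order, a simple online rule with budget $\kappa S$ does as well as every clairvoyant learner with budget $S$. This holds for every convex penalty of polynomial growth on the tracking error, and the absolute loss shows that $\kappa$ cannot be lowered. The proof solves the clairvoyant problem in closed form for all power losses, symmetric or not, and passes to general losses through the convex order. We also locate the lookahead at which forecasts begin to matter. By duality, we obtain the exact leading constant of adversarial dynamic regret against speed-limited comparators on an interval.

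## 1 Introduction

Dynamic regret scores a learner's decisions $x_t$ against a moving comparator $u_t$ (Zinkevich, 2003). Patel (2026) studies it under a hard budget $\sum_t\|x_t-x_{t-1}\|\le S$ and distinguishes two obstacles, prediction and intervention. That paper's square-wave instance is known to the learner, so it presents only the second. Its other comparator, a random walk, presents both. The walk is examined there by experiment, and the regret is seen to decay like $1/S$.

We ask how much of this regret is due to prediction. Suppose one learner is shown the whole future of the walk, and another is given a larger budget instead. How much larger must it be?

A comparison at equal budgets has no answer independent of the loss: for $|x-u_t|^p$, we show that the ratio of online to clairvoyant regret grows linearly in $p$. The comparison in units of budget does have one. By Theorem 1, the factor $\kappa$ always suffices, and the absolute loss requires it.

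The optimal online behavior is classical for Brownian motion. The new part is the clairvoyant side, where decisions are not adapted and the usual verification arguments of stochastic control do not apply. Theorem 2 gives its exact solution for power losses. The appendices contain the algorithm, related work, limitations, full proofs and two extensions.

## 2 Problem Setup

**Comparator and losses.** Let $u_0=0$ and $u_t=\xi_1+\dots+\xi_t$, where the steps are i.i.d. with mean zero and variance $\sigma^2>0$. The law of $\xi_t/\sigma$ is fixed and has all moments finite. Rademacher and Gaussian steps are examples. The loss in round $t$ is $f_t(x)=\ell(x-u_t)$, where $\ell:\mathbb R\to[0,\infty)$ is convex and $\ell(0)=0$.

**Protocol.** In rounds $t=1,\dots,T$ the learner chooses $x_t\in\mathbb R$. It knows $T$, $S$, $\ell$ and the law of the steps. It has *lookahead* $W$ if $x_t$ depends only on $u_1,\dots,u_{t+W-1}$ and on independent randomness. It is *online* if $W=0$ and *clairvoyant* if $W=\infty$.

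**Regret and movement budget.** Since $f_t(u_t)=0$, the dynamic regret is $\sum_t\ell(x_t-u_t)$. A learner is budget-feasible if

$$\mathrm{SC}=\sum_{t=2}^T|x_t-x_{t-1}|\le S$$

on every realization. Let $R^W_\ell(S)$ be the infimum of the expected regret over budget-feasible learners with lookahead $W$.

**Scales.** All limits are taken as $T\to\infty$ in the regime

$$\sigma\sqrt T\ll S\ll\sigma T .$$

The budget thus lies anywhere between the range of the walk and its path length. Both $\sigma$ and $\ell$ may depend on $T$. The natural scales of error and time are

$$h=\frac{\sigma^2T}{S},\qquad m=\frac{h^2}{\sigma^2}=\Big(\frac{\sigma T}{S}\Big)^2 .$$

Fix $q\ge0$, and call $\ell$ *$G$-regular* if $|\ell'(z)|\le G(1+|z|/h)^q$ almost everywhere. For $q=0$ these are the $G$-Lipschitz losses.

**Uniform-error benchmark.** The least mean loss of an error that is uniform on an interval of length $L$ is

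$$\Phi_\ell(L)=\min_{c}\frac1L\int_c^{c+L}\ell(z)\,dz .$$

The function $c\mapsto\ell(c+L)-\ell(c)$ is nondecreasing and has a zero in $[-L,0]$. Any such zero attains the minimum.

## 3 The Movement-Budget Value of Foresight

**Theorem 1 (Value of foresight).** *Let $\kappa=\Gamma(1/4)^4/(8\pi^2)$.*

1. **(Impossibility.)** *For every $\varepsilon\in(0,1)$ and all sufficiently large $T$, simultaneously for all losses $\ell$,*
$$R^\infty_\ell(S)\ \ge\ T\,\Phi_\ell\big((1-\varepsilon)h/\kappa\big).$$

2. **(Achievability.)** *Uniformly over $G$-regular losses, $R^0_\ell(S)=T\,\Phi_\ell(h)+o(GhT)$. Consequently*
$$R^0_\ell(\kappa S)\ \le\ R^\infty_\ell(S)+o(GhT).\tag{1}$$

3. **(Sharpness.)** *For $\ell(z)=G|z|$,*
$$S\cdot R^0_\ell(S)\sim\frac{G\sigma^2T^2}{4},\qquad S\cdot R^\infty_\ell(S)\sim\frac{G\sigma^2T^2}{4\kappa}.\tag{2}$$
*Hence (1) fails for every constant smaller than $\kappa$.*

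The impossibility proof has three steps. First, the clairvoyant problem splits into one problem for each level $y$: when should the learner be above $y$? The cost of that problem is governed by a running sum confined to an interval. Second, in the Brownian limit and for a power loss, the sum is driven by a stable process and has a Beta stationary law. This gives the exact clairvoyant regret for each loss $az_++(1-a)z_-$, where $z_\pm=\max(\pm z,0)$. Third, shifting a learner by a constant costs no movement, so these losses control every integrated quantile of the error. The error of any learner therefore dominates a uniform variable in the convex order.

For Rademacher steps the path length is $P_T=\sigma(T-1)$, and (2) says that regret times budget is asymptotic to a constant times $GP_T^2$. The constant is $1/4$ for the best online learner and $0.1142\ldots$ for the best clairvoyant one. For gradient descent with the budget-aware step size of Patel (2026) it is $1/2$ (Proposition 3).

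## 4 Exact Rates and Lookahead

**Theorem 2 (Exact rates).**

1. **(Long lookahead.)** *Fix $p\ge1$ and $a,b>0$, and let $\ell(z)=az_+^p+bz_-^p$. Put $\alpha=1/(p+1)$, and let $\theta,\theta'>0$ be the unique solution of*
$$\theta+\theta'=\alpha,\qquad a^\alpha\sin\pi\theta'=b^\alpha\sin\pi\theta .\tag{3}$$
*If $W/m\to\infty$, and in particular if $W=\infty$, then*
$$R^W_\ell(S)\sim C_\ell\,Th^p,\qquad C_\ell=a\,(p+1)^{p-1}\left(\frac{\Gamma(1-\theta)}{\Gamma(\theta')}\right)^{p+1}.\tag{4}$$

2. **(Short lookahead.)** *If $W/m\to0$, then $R^W_\ell(S)=R^0_\ell(S)+o(GhT)$ uniformly over $G$-regular losses.*

Perfect forecasts over much fewer than $(\sigma T/S)^2$ rounds are thus worth nothing to leading order. Forecasts over many more rounds are worth as much as the entire future.

The table lists regret in units of $Th^p$, together with the budget factor that lets an online learner match a clairvoyant one.

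| Loss | Online | Clairvoyant | Budget factor |
|---|---|---|---|
| $\lvert z\rvert$ | $1/4$ | $(\Gamma(3/4)/\Gamma(1/4))^2\approx0.1142$ | $\kappa\approx2.188$ |
| $z^2$ | $1/12$ | $3(\Gamma(5/6)/\Gamma(1/6))^3\approx0.0250$ | $\approx1.825$ |
| $z_++bz_-$, as $b\to\infty$ | $1/2$ | $1/\pi$ | $\pi/2$ |

The last row describes provisioning in which the learner must stay above demand. For $|z|^p$, the ratio of the two regrets at equal budgets is

$$2(p+1)\left(\frac{\Gamma(1+\alpha/2)}{\Gamma(1-\alpha/2)}\right)^{p+1}=\Theta(p),$$

while the budget factor, which is its $p$-th root, tends to $1$.

The closest earlier results are of three kinds. Singular control solves the online Brownian problem (Karatzas, 1983; Cai, Rosenbaum and Tankov, 2017), so the formula for $R^0_\ell$ is a hard-budget version of a known fact. Competitive analysis compares online and clairvoyant learners on the line to within a factor $2$ in loss plus movement (Bansal et al., 2015). For the absolute loss, scaling turns this into a budget factor of $4$. Finally, exact clairvoyant constants for Brownian motion are known when the error is bounded uniformly, or when both costs are quadratic (Appendix B). We know of no earlier evaluation of (4) for any finite $p$, and of no earlier sharp comparison such as (1).

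## Appendix A: The Dead-Band Tracker

Choose $c\in[-h,0]$ with $\ell(c)=\ell(c+h)$, and let $L=\big(1+(S/h)^{-1/4}\big)h$. Start at $x_1=c+L/2$ and update by projection:

$$x_{t+1}=\Pi_{[u_t+c,\;u_t+c+L]}(x_t).\tag{5}$$

If a move would exceed the budget, stay in place from then on. This is the reflecting policy of singular control. It depends on the loss only through $c$, and $c=-h/2$ serves all even losses at once.

**Proposition 3.**

1. *Rule (5) is online and budget-feasible. Its expected regret is at most $T\Phi_\ell(h)+o(GhT)$, uniformly over $G$-regular losses.*
2. *For $\ell=G|\cdot|$, online gradient descent with $x_1=0$ and step size $S/(GT)$ has expected regret $(1/2+o(1))GhT$.*

Both parts are proved in Appendix E.

## Appendix B: Related Work

**Movement budgets.** Wang et al. (2021) determine the order of the minimax static regret under a distance budget. Patel (2026) introduces the dynamic problem considered here, the distinction between prediction and intervention, and the random-walk experiments.

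**Non-adapted approximation of Brownian motion.** Under a uniform bound on the error, the least movement is the truncated variation, and a dead band attains it up to a boundary term (Łochowski and Miłoś, 2013). This agrees with our budget factor tending to $1$ as $p\to\infty$.

Lifshits and Setterqvist (2015) keep the uniform bound, charge kinetic energy, and compare non-adapted and Markovian strategies. Lifshits and Podchishchailov (2024) find the limiting distribution of the optimal speed by testing against hinge functions, an idea related to our third step. Kabluchko and Lifshits (2017) treat quadratic error with quadratic energy. Autran (2026) studies quadratic tracking of fractional Brownian motion under proportional costs, including bounds for non-adapted controls.

**Tools.** Splitting a total variation problem over level sets is standard (Chan and Esedoglu, 2005), as is the clipped-derivative recursion in Lemma 6 (Johnson, 2013). Lemma 5 is a form of the Lipschitz property of the stop operator (Brokate and Sprekels, 1996). Stable processes as traces of diffusions go back to Molchanov and Ostrovskii (1969). The Beta law in Lemma 7 can also be derived from Rogozin's (1972) exit probabilities, using the duality for doubly reflected Lévy processes (see Asmussen and Pihlsgård, 2007). We prove the versions we need.

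## Appendix C: Limitations and Open Problems

**The regime.** The results are asymptotic. They do not cover budgets comparable to the range or to the path length of the walk. The decision set is the whole line, and rule (5) uses the observed value of $u_t$, which is more than gradient feedback.

**Intermediate lookahead.** We do not know the constant when $W/m$ tends to a positive finite limit.

**Higher dimensions.** The level-set argument is one-dimensional. Proposition 10 gives a dimension-free factor for the distance loss, which we do not claim is sharp.

## Appendix D: Conclusion

For a random-walk comparator, perfect prediction can be replaced by $2.188\ldots$ times the movement budget, whatever convex penalty of polynomial growth is placed on the error. The absolute loss is the extreme case.

## Appendix E: Proof of Theorem 1

We use Theorem 2(1), whose proof in Appendix F depends only on the next two paragraphs of this appendix.

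**Normalization.** Divide all positions by $h$. The steps then have variance $\delta=1/m\to0$ and moments $\mathbb E|\xi_t|^j=O(\delta^{j/2})$. The budget becomes $N=S/h=T\delta\to\infty$. So we may take $h=1$, and for regular losses also $G=1$.

Write $\mathrm{osc}$ for maximum minus minimum. By the Doob and Marcinkiewicz–Zygmund inequalities, the oscillation of the walk over $k$ steps satisfies

$$\mathbb E\,\mathrm{osc}^j=O\big((k\delta)^{j/2}\big)\quad\text{for each fixed } j.\tag{6}$$

**Freezing.** Suppose a rule stays within distance $2$ of the interval spanned by $u_0,\dots,u_{2T}$, and exceeds the budget with probability $O(N^{-j})$ for every $j$. Freeze it just before it would do so. On that event, each loss is bounded by a fixed polynomial in the oscillation of the walk. By (6) and Cauchy–Schwarz, the event contributes $o(1)$ to the expected loss per round.

### E.1 Impossibility

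**Piecewise linear losses.** For $a\in(0,1)$ let $\rho_a(z)=az_++(1-a)z_-$. Here $\alpha=1/2$, and (3) gives $a=\sin^2\pi\theta$ and $1-a=\sin^2\pi\theta'$. By the reflection formula, (4) becomes

$$C_{\rho_a}=a(1-a)\left(\frac{\Gamma(1-\theta)\Gamma(1-\theta')}{\pi}\right)^2\ \ge\ a(1-a)\frac{\Gamma(3/4)^4}{\pi^2}=\frac{a(1-a)}{2\kappa}.\tag{7}$$

The inequality holds because $\Gamma$ is log-convex and $\theta+\theta'=1/2$. It is an equality at $a=1/2$. The last step uses $\Gamma(1/4)\Gamma(3/4)=\pi\sqrt2$.

**Integrated quantiles.** Take any budget-feasible clairvoyant learner. Projecting its decisions onto $[\min_{t\le T}u_t,\max_{t\le T}u_t]$ increases neither its movement nor any loss, so we may assume its errors are integrable.

Let $Z$ be the error $x_t-u_t$ in a uniformly random round, and let $Q$ be its quantile function. Define

$$I(a)=\int_a^1\big(Q(v)-\mathbb EZ\big)\,dv .$$

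This function is concave and vanishes at $0$ and $1$. For $0<a<1$,

$$I(a)=a\int_a^1Q-(1-a)\int_0^aQ=\mathbb E\,\rho_a\big(Z-Q(a)\big)\ \ge\ R^\infty_{\rho_a}(S)/T,$$

since the shifted learner $x_t-Q(a)$ is also budget-feasible.

Fix an integer $n\ge2$. By Theorem 2(1) and (7), once $T$ is large, every learner satisfies

$$I(a)\ge(1-1/n)\,\frac{a(1-a)}{2\kappa}\qquad\text{for }a\in\{0,1/n,\dots,1\}.$$

On a grid cell $[a_0,a_1]$, the function $a(1-a)$ exceeds its chord by $(a-a_0)(a_1-a)$. This is at most $a(1-a)/n$, because $xy/(x+y)$ is increasing in each variable. Concavity of $I$ now gives

$$I(a)\ge \frac{L\,a(1-a)}2\quad\text{for all }a\in[0,1],\qquad L=\frac{(1-1/n)^2}{\kappa}.$$

**The convex order.** We use the following criterion (Shaked and Shanthikumar, 2007, Section 3.A). If integrable variables $Z,U$ have equal means and $\int_a^1Q_Z\ge\int_a^1Q_U$ for all $a$, then $\mathbb E\ell(Z)\ge\mathbb E\ell(U)$ for every convex $\ell$.

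Let $U$ be uniform on the interval of length $L$ centered at $\mathbb EZ$. Then $\int_a^1(Q_U-\mathbb EZ)=La(1-a)/2$. Hence $\mathbb E\ell(Z)\ge\mathbb E\ell(U)\ge\Phi_\ell(L)$, and the same holds for any smaller $L$. Choosing $n\ge2/\varepsilon$ proves part 1.

### E.2 Achievability

The next lemma says that a learner with short lookahead cannot make the density of its error exceed $1$.

**Lemma 4.** *Let $\psi\ge0$ be $K$-Lipschitz and supported in $[-3,3]$. Every budget-feasible learner with finite lookahead $W$ satisfies*

$$\frac1T\sum_t\mathbb E\,\psi(x_t-u_t)\le\int\psi+O\Big(K\sqrt{(W+1)\delta}+K/\sqrt N\Big).$$

*Proof.* Put $e_t=x_t-u_{t+W-1}$ and $\zeta_t=\xi_{t+W}$. Then $\zeta_t$ is independent of the information available when $x_t$ is chosen. Replacing $x_t-u_t$ by $e_t$ changes each expectation by at most $K\sqrt{(W+1)\delta}$.

Let $\mu=\int\psi=O(K)$ and $\varphi(z)=\int|z-y|\psi(y)\,dy$. Then $\varphi$ is nonnegative and $\mu$-Lipschitz, $\varphi''=2\psi$, and $\varphi\le6\mu$ on $[-3,3]$. Since $e_{t+1}=e_t-\zeta_t+(x_{t+1}-x_t)$, Taylor's theorem gives

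$$\varphi(e_{t+1})-\varphi(e_t)\ge-\mu|x_{t+1}-x_t|-\varphi'(e_t)\zeta_t+\psi(e_t)\zeta_t^2-K|\zeta_t|^3 .$$

Let $t^*$ be the last round with $|e_t|\le3$. If there is none, then $\sum_t\psi(e_t)=0$. Otherwise, summing over $t<t^*$ gives

$$\delta\sum_{t=1}^T\psi(e_t)\le\mu N+O(K)+K\sum_{t\le T}|\zeta_t|^3+\max_{k\le T}|M_k|,$$

where $M_k=\sum_{t\le k}[\varphi'(e_t)\zeta_t-\psi(e_t)(\zeta_t^2-\delta)]$ is a martingale. Doob's inequality gives $\mathbb E\max_k|M_k|=O(K\sqrt N)$, and $\mathbb E\sum_t|\zeta_t|^3=O(N\sqrt\delta)$. Divide by $N=T\delta$. ∎

**Lower bound for short lookahead.** Choose $c\in[-1,0]$ with $\ell(c)=\ell(c+1)=\beta$. The function $\psi=(\beta-\ell)_+$ is $2^q$-Lipschitz, is supported in $[c,c+1]$, and has integral $\beta-\Phi_\ell(1)$. Since $\ell\ge\beta-\psi$, Lemma 4 gives

$$R^W_\ell(S)/T\ge\Phi_\ell(1)-o(1)\qquad\text{whenever }W\delta\to0.\tag{8}$$

**Proof of Proposition 3(1).** Run (5) without freezing, and put $z_t=x_{t+1}-u_t-c-L/2$. Then $z_0=0$, and $z_t$ is the projection of $z_{t-1}-\xi_t$ onto $[-L/2,L/2]$. Therefore

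$$(z_{t-1}-\xi_t)^2\ge z_t^2+L|x_{t+1}-x_t| .$$

Summing gives $L\cdot\mathrm{SC}\le N+M$, where $M=\sum_{t\le T}(\xi_t^2-\delta-2z_{t-1}\xi_t)$. Burkholder's inequality gives $\mathbb E|M|^j=O(N^{j/2})$ for every $j$. Since $L=1+N^{-1/4}$, exceeding the budget requires $M>N^{3/4}$. The freezing argument therefore applies.

When the rule is not frozen, $x_t-u_{t-1}\in[c,c+L]$. Fix $\varepsilon\in(0,1)$. Let $\psi$ be $\ell$ times a piecewise linear cutoff that equals $1$ on $[c-\varepsilon,c+1+\varepsilon]$ and vanishes outside $[c-2\varepsilon,c+1+2\varepsilon]$.

For large $T$ we have $\ell(x_t-u_t)=\psi(x_t-u_t)$ unless the rule is frozen or $|\xi_t|>\varepsilon/2$. Both exceptions contribute $o(1)$ per round. By Lemma 4, the expected loss per round is at most $\int\psi+o(1)=\Phi_\ell(1)+O(\varepsilon)+o(1)$. All estimates are uniform over regular losses. ∎

**Combining.** Proposition 3(1) and (8) give the formula for $R^0_\ell$. They also give Theorem 2(2), because $R^W_\ell\le R^0_\ell$.

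At budget $\kappa S$ the formula reads $R^0_\ell(\kappa S)/T=\Phi_\ell(1/\kappa)+o(1)$. The representation

$$\Phi_\ell(L)=\min_{c\in[-1,0]}\int_0^1\ell\big(L(c+v)\big)\,dv$$

shows that $\Phi_\ell$ is $2^q$-Lipschitz on $(0,1]$. So part 1 with $\varepsilon\to0$ yields (1).

### E.3 Sharpness

For $\ell=|\cdot|=2\rho_{1/2}$ we have $\Phi_\ell(1)=1/4$. The equality case of (7) gives $C_\ell=1/(4\kappa)$. This is (2), and Theorem 1 is proved. ∎

**Proof of Proposition 3(2).** The error $z_t=x_t-u_t$ of gradient descent satisfies $z_{t+1}=z_t-\delta\,\mathrm{sgn}(z_t)-\xi_{t+1}$, with $z_0=0$ and $\mathrm{sgn}(0)=0$. Hence

$$\mathbb Ez_{t+1}^2-\mathbb Ez_t^2=\delta-2\delta\,\mathbb E|z_t|+O(\delta^2).$$

Summing and dividing by $2N$ proves the claim, provided that $\mathbb Ez_t^2=O(1)$ uniformly in $t$.

To check this, go back to the last index $s<t$ with $z_sz_t\le0$. This gives

$$|z_t|\le2\delta+\max_{0\le k\le t}\big(|u_t-u_{t-k}|-\delta k\big).$$

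By (6), the indices with $\delta k\le1$ contribute $O(1)$ to the second moment of the maximum. Those with $2^i<\delta k\le2^{i+1}$ contribute at most $2^{-4i}\,\mathbb E\,\mathrm{osc}^6=O(2^{-i})$, which is summable. ∎

## Appendix F: Proof of Theorem 2

Part 2 was proved in Appendix E.2. For part 1 we use the same normalization. For $\lambda>0$ define the penalized clairvoyant cost

$$J_\lambda(u_1,\dots,u_k)=\min_{x\in\mathbb R^k}\Big[\delta\sum_{t=1}^k\ell(x_t-u_t)+\lambda\sum_{t=2}^k|x_t-x_{t-1}|\Big].$$

We will show that its mean per unit of time $k\delta$ tends to

$$V(\lambda):=\big(\alpha(1-\alpha)\big)^{\alpha-1}a^\alpha\,\frac{\Gamma(1-\theta)}{\Gamma(\theta')}\,\lambda^{1-\alpha}=\min_{s>0}\big(C_\ell s^{-p}+\lambda s\big).\tag{9}$$

The second equality holds because the minimum equals $(C_\ell/\alpha)^\alpha(\lambda/(1-\alpha))^{1-\alpha}$ and $(p-1)\alpha=1-2\alpha$.

### F.1 Reduction to clipped sums

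Let $\mathrm{clip}$ be the projection onto $[-\lambda,\lambda]$. Given a start $w_0\in[-\lambda,\lambda]$ and inputs $z_1,\dots,z_k$, define the *clipped sum* and its *travel* by

$$w_i=\mathrm{clip}(w_{i-1}+z_i),\qquad H=\sum_{i=1}^k|w_i-w_{i-1}| .$$

**Lemma 5 (Stability).** *For two such systems, with $\Delta=\sum_i|z_i-\tilde z_i|$,*

$$|w_k-\tilde w_k|\le|w_0-\tilde w_0|+\Delta,\qquad|H-\tilde H|\le|w_0-\tilde w_0|+2\Delta .$$

*Proof.* Let $r_i=w_{i-1}+z_i-w_i$. Both $\mathrm{clip}(x)$ and $x-\mathrm{clip}(x)$ are nondecreasing, so

$$|w_i-\tilde w_i|+|r_i-\tilde r_i|=|w_{i-1}+z_i-\tilde w_{i-1}-\tilde z_i|\le|w_{i-1}-\tilde w_{i-1}|+|z_i-\tilde z_i| .$$

Sum over $i$, and use $|w_i-w_{i-1}|=|z_i|-|r_i|$. ∎

**Lemma 6 (Level decomposition).** *Let $\underline u$ and $\bar u$ be the minimum and maximum of $u_1,\dots,u_k$. Let $H^y$ be the travel from $w_0=0$ with inputs $\delta\ell'(y-u_t)$. Then*

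$$0\le\frac12\int_{\underline u}^{\bar u}H^y\,dy-J_\lambda\le\frac\lambda2(\bar u-\underline u).$$

*Proof.* Put $F_0=0$ and

$$F_t(x)=\min_y\big[F_{t-1}(y)+\delta\ell(y-u_t)+\lambda|x-y|\big].$$

Each $F_t$ is convex and $\lambda$-Lipschitz, and $J_\lambda=\min F_k$. Infimal convolution with $\lambda|\cdot|$ clips the derivative of a convex function. So for almost every $y$,

$$F_t'(y)=\mathrm{clip}\big(F_{t-1}'(y)+\delta\ell'(y-u_t)\big).$$

It follows that $F_t-F_{t-1}$ is nonincreasing to the left of $u_t$ and nondecreasing to the right. It vanishes at $u_t$, because $\ell\ge0=\ell(0)$ and $F_{t-1}$ is $\lambda$-Lipschitz. Hence

$$(F_t-F_{t-1})(\underline u)+(F_t-F_{t-1})(\bar u)=\int_{\underline u}^{\bar u}|F_t'-F_{t-1}'| .$$

Summing over $t$ gives $F_k(\underline u)+F_k(\bar u)=\int_{\underline u}^{\bar u}H^y\,dy$. The claim follows because $F_k$ is $\lambda$-Lipschitz and attains its minimum in $[\underline u,\bar u]$. ∎

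**Continuous inputs.** Suppose $g\in L^1[r,t]$ is nonnegative or nonpositive on each interval of a finite partition. Feed its integrals over these intervals to the clipped sum. Splitting an input into two parts of the same sign changes neither the final state nor the travel, so the result does not depend on the partition. By Lemma 5, both quantities extend continuously to all $g\in L^1$.

Write $H(g)$, or $H[r,t]$, for the travel from $w_0=0$. The following properties hold for the functions just described, and pass to the limit.

- **(H1)** $H(g)\le\|g\|_1$ and $|H(g)-H(\tilde g)|\le2\|g-\tilde g\|_1$.
- **(H2)** For $r\le s\le t$, we have $H[r,s]\le H[r,t]$ and $|H[r,t]-H[r,s]-H[s,t]|\le\lambda$.
- **(H3)** $H(g)\le\lambda$ if $g$ does not change sign.

### F.2 One level of Brownian motion

Let $X$ be a standard Brownian motion from $0$, and let $g=\ell'(X)$. Let $L_t$ be the local time of $X$ at $0$, normalized as an occupation density, and let $\tau_s$ be its right-continuous inverse.

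**The jump measure.** By Itô's excursion theorem, the integrals of $g$ over the excursions of $X$, indexed by local time, form a Poisson point process. Its intensity $ds\,\nu(dz)$ is given by

$$\nu(r,\infty)=c_+r^{-\alpha},\quad\nu(-\infty,-r)=c_-r^{-\alpha},\quad\frac{c_+}{a^\alpha}=\frac{c_-}{b^\alpha}=\frac{(2\alpha(1-\alpha))^\alpha}{2\Gamma(1+\alpha)}.\tag{10}$$

To verify this, let $\mu>0$ and $A_t=\int_0^tg_+$. Let $\phi$ be the bounded solution of $\phi''=2\mu ap\,z^{p-1}\phi$ on $(0,\infty)$ with $\phi(0)=1$. By the Itô–Tanaka formula,

$$\phi\big((X_t)_+\big)\exp\big(-\mu A_t-\tfrac12\phi'(0)L_t\big)$$

is a local martingale, and it is bounded up to time $\tau_s$. Hence $\mathbb Ee^{-\mu A_{\tau_s}}=e^{s\phi'(0)/2}$.

The function $\phi$ is proportional to $\sqrt z\,K_\alpha\big(2\alpha\sqrt{2\mu ap}\,z^{1/(2\alpha)}\big)$, where $K_\alpha$ is the modified Bessel function. Its expansion at $0$, together with $p\alpha=1-\alpha$, gives

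$$-\tfrac12\phi'(0)=\frac{\Gamma(1-\alpha)}{2\Gamma(1+\alpha)}(2\alpha^2pa\mu)^\alpha=c_+\Gamma(1-\alpha)\mu^\alpha .$$

This is the Laplace exponent of the measure with tail $c_+r^{-\alpha}$. The negative side is the same with $b$ in place of $a$.

**Lemma 7 (Travel per unit of local time).** *For all $s\ge0$, $\ \big|\mathbb EH[0,\tau_s]-2V(\lambda)s\big|\le\lambda$.*

*Proof.* For Lipschitz $f$ on $[-\lambda,\lambda]$ put

$$\mathcal Lf(w)=\int\big[f(\mathrm{clip}(w+z))-f(w)\big]\nu(dz),\qquad j(w)=\int|\mathrm{clip}(w+z)-w|\,\nu(dz).$$

Both integrals converge because $\alpha<1$. Explicitly,

$$j(w)=\frac{c_+(\lambda-w)^{1-\alpha}+c_-(\lambda+w)^{1-\alpha}}{1-\alpha},$$

which is continuous.

*Balance.* Let $\varrho$ be the law of $-\lambda+2\lambda Y$, where $Y\sim\mathrm{Beta}(\theta,\theta')$, and let $\mathrm B$ denote the Beta function. Under $\varrho$, jumps cross the point $-\lambda+2\lambda x$ upward at rate

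$$
\begin{aligned}
U(x)&=\frac{c_+(2\lambda)^{-\alpha}}{\mathrm B(\theta,\theta')}\int_0^xv^{\theta-1}(1-v)^{\theta'-1}(x-v)^{-\alpha}\,dv\\
&=\frac{c_+(2\lambda)^{-\alpha}\,\mathrm B(\theta,1-\alpha)}{\mathrm B(\theta,\theta')}\,x^{-\theta'}(1-x)^{-\theta}.
\end{aligned}
$$

The second line follows from the substitution $\frac v{1-v}=r\frac x{1-x}$. The powers of $1-v$ cancel because $\theta+\theta'=\alpha$.

By symmetry, the downward rate is the same expression with $c_-\mathrm B(\theta',1-\alpha)$ in place of $c_+\mathrm B(\theta,1-\alpha)$. The two rates agree exactly when

$$c_+\Gamma(\theta)\Gamma(1-\theta)=c_-\Gamma(\theta')\Gamma(1-\theta'),$$

which is condition (3). Writing increments of $f$ as integrals of $f'$ and applying Fubini's theorem, we get $\int\mathcal Lf\,d\varrho=0$ for every Lipschitz $f$. In the same way,

$$\int j\,d\varrho=4\lambda\int_0^1U(x)\,dx=2(2\lambda)^{1-\alpha}\,\frac{c_+\Gamma(\alpha)\Gamma(1-\theta)}{(1-\alpha)\Gamma(\theta')}=2V(\lambda).$$

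*Truncation.* Let $g_\varepsilon$ equal $g$ on the excursions whose integral exceeds $\varepsilon$ in absolute value, and $0$ elsewhere. Put $\eta_\varepsilon=\int_{|z|\le\varepsilon}|z|\,\nu(dz)$, which tends to $0$ with $\varepsilon$. By (H1), replacing $g$ by $g_\varepsilon$ changes $\mathbb EH[0,\tau_s]$ by at most $2s\eta_\varepsilon$. By Lemma 5, starting from an independent $w_0\sim\varrho$ changes it by at most $\lambda$.

In local time, the truncated clipped sum $(w_r)$ is a Markov jump process. Its generator $\mathcal L_\varepsilon$ is bounded, and is obtained by restricting $\nu$ to $|z|>\varepsilon$. By Lemma 5, its semigroup $P_r$ preserves the class of $1$-Lipschitz functions. For such $f$,

$$\Big|\frac d{dr}\int P_rf\,d\varrho\Big|=\Big|\int(\mathcal L_\varepsilon-\mathcal L)P_rf\,d\varrho\Big|\le\eta_\varepsilon .$$

So for each $r$, the law of $w_r$ converges weakly to $\varrho$ as $\varepsilon\to0$. The expected travel of the truncated sum is within $s\eta_\varepsilon$ of $\int_0^s\mathbb E\,j(w_r)\,dr$, which tends to $2V(\lambda)s$. ∎

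### F.3 Summing over levels

**Lemma 8 (Penalized cost).** *Fix $\lambda>0$. For $n\ge1$ and $k=\lceil n/\delta\rceil$,*

$$\limsup_{\delta\to0}\big|\mathbb EJ_\lambda(u_1,\dots,u_k)-V(\lambda)n\big|=O(\sqrt n).\tag{11}$$

*Moreover, whenever $\delta\to0$ and $N=T\delta\to\infty$,*

$$\mathbb EJ_\lambda(u_1,\dots,u_T)=(V(\lambda)+o(1))N.\tag{12}$$

*Proof.* Write $V=V(\lambda)$.

*From local time to real time.* Let $d_n$ be the first zero of $X$ at or after time $n$, and let $\gamma=\min(d_n,\tau_s)$. Then $X_\gamma=0$ and $L_\gamma=\min(L_n,s)$. By the strong Markov property and Lemma 7, $\mathbb EH[\gamma,\tau_s]$ is within $\lambda$ of $2V(s-\mathbb EL_\gamma)$. Lemma 7 and (H2) then give

$$\big|\mathbb EH[0,\gamma]-2V\,\mathbb EL_\gamma\big|\le3\lambda .$$

Let $s\to\infty$ by monotone convergence. By (H2) and (H3) we have $0\le H[0,d_n]-H[0,n]\le2\lambda$. Hence

$$\big|\mathbb EH[0,n]-2V\,\mathbb EL_n\big|\le5\lambda\qquad\text{for every }n\ge0.$$

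*Other levels.* Let $H^y$ be the travel of $\ell'(y-X)$ on $[0,n]$. Let $L_n^y$ be the local time at $y$, and let $\mathcal R=X([0,n])$. After $X$ first hits $y$, the process $y-X$ is a Brownian motion from $0$. By (H2) and (H3), removing the time before that hit changes the travel by at most $2\lambda$. Therefore

$$\big|\mathbb E[H^y\mathbf 1\{y\in\mathcal R\}]-2V\,\mathbb EL^y_n\big|\le7\lambda\,\mathbb P(y\in\mathcal R).$$

Integrate over $y$. Since $\int L_n^y\,dy=n$ and $\mathbb E|\mathcal R|=O(\sqrt n)$,

$$\mathbb E\,\frac12\int_{\mathcal R}H^y\,dy=Vn+O(\sqrt n).\tag{13}$$

*Back to the walk.* By Donsker's theorem and Skorokhod's representation, we may assume that $u_{\lceil t/\delta\rceil}\to X_t$ uniformly on $[0,n+1]$, almost surely. The function $\ell'$ is locally bounded and is continuous away from $0$. So by dominated convergence,

$$\ell'(y-u_{\lceil t/\delta\rceil})\mathbf 1\{t\le k\delta\}\ \longrightarrow\ \ell'(y-X_t)\mathbf 1\{t\le n\}$$

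in $L^1(dt\,dy)$ over every bounded set of levels. By (H1), the integral in Lemma 6 converges almost surely to the integral in (13). It is $O(n\,\mathrm{osc}^p)$, hence uniformly integrable by (6). Lemma 6, (6) and (13) now give (11).

*The full horizon.* Cut the rounds into blocks of length $k$. The full cost is at least the sum of the costs of the complete blocks.

For the reverse bound, concatenate minimizers for the $\lceil T/k\rceil$ blocks, continuing the walk past $T$ to complete the last one. Each minimizer stays in the interval spanned by its block, since projecting onto that interval would otherwise lower its cost. Let $O_i$ be the oscillation of the walk over block $i$ and the preceding round. Moving between blocks $i$ and $i+1$ takes distance at most $O_i+O_{i+1}$, and $\mathbb EO_i=O(\sqrt n)$.

By (11), both bounds equal $(V+O(n^{-1/2})+o(1))N$. Letting $n\to\infty$ gives (12). ∎

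### F.4 From the penalty to the hard budget

**Lower bound.** Every budget-feasible learner, with any lookahead, satisfies

$$\delta\sum_t\ell(x_t-u_t)+\lambda N\ge J_\lambda(u_1,\dots,u_T).$$

By (12), its expected loss per round is at least $V(\lambda)-\lambda-o(1)$. For $\lambda=pC_\ell$ the minimum in (9) is attained at $s=1$, so $V(\lambda)-\lambda=C_\ell$.

**Upper bound.** Fix $s_0\in(0,1)$ and let $\lambda=pC_\ell s_0^{-p-1}$. By (9),

$$V'(\lambda)=s_0,\qquad V(\lambda)-\lambda s_0=C_\ell s_0^{-p}.$$

On each block of $k=\lceil n/\delta\rceil$ rounds, play the minimizer of $J_\lambda$ that is closest to that block of the walk in Euclidean distance. This needs lookahead $k$, which is available for each fixed $n$ because $W\delta\to\infty$.

Let $n\bar r$ be the expected value of $\delta\sum\ell(x_t-u_t)$ over one block, and let $n\bar s$ be the expected movement inside it. For every $\lambda'>0$ we have $n(\bar r+\lambda'\bar s)\ge\mathbb EJ_{\lambda'}$, with equality at $\lambda'=\lambda$. So for $0<\eta<\lambda$,

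$$\frac{\mathbb EJ_{\lambda+\eta}-\mathbb EJ_\lambda}{n\eta}\le\bar s\le\frac{\mathbb EJ_\lambda-\mathbb EJ_{\lambda-\eta}}{n\eta}.$$

Let $T\to\infty$, then $n\to\infty$, then $\eta\to0$. By (11), $\bar s\to s_0$ and $\bar r\to C_\ell s_0^{-p}$.

Let $Y_i$ be the movement inside block $i$ plus $2O_i$. The $Y_i$ are i.i.d., and $\mathrm{SC}\le\sum_iY_i$. Given $\varepsilon>0$, fix $n$ so large that for all large $T$,

$$\bar r\le C_\ell s_0^{-p}+\varepsilon,\qquad\mathbb EY_i\le\tfrac12(1+s_0)\,n .$$

The movement inside a block is at most $J_\lambda/\lambda=O(nO_i^p)$. So by (6), every moment of $Y_i$ is bounded uniformly in $T$. There are at most $N/n+1$ blocks, and the Marcinkiewicz–Zygmund inequality gives $\mathbb P(\sum_iY_i>N)=O(N^{-j})$ for every $j$.

After freezing, the rule is budget-feasible and its expected loss per round is at most $C_\ell s_0^{-p}+\varepsilon+o(1)$. Let $\varepsilon\to0$ and $s_0\to1$. Undoing the normalization multiplies the loss by $h^p$, which gives (4). ∎

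## Appendix G: Extensions

Both extensions use (12) for the absolute loss, where $V(\lambda)=\sqrt{\lambda/\kappa}$.

**Speed-limited comparators.** The same constant governs a fully adversarial problem, in which the movement restriction is placed on the comparator.

**Proposition 9.** *Consider online convex optimization on an interval of length $D$, with arbitrary convex $G$-Lipschitz losses and no budget on the learner. If $D/T\ll\Delta\ll D$, the minimax dynamic regret against all comparators with $|v_t-v_{t-1}|\le\Delta$ is*

$$(1+o(1))\,GT\sqrt{\frac{D\Delta}{2\kappa}}\ \approx\ 0.478\,GT\sqrt{D\Delta}.$$

*Proof.* Rescale so that $G=\Delta=1$ and the interval is $[-K,K]$, where $K=D/(2\Delta)$ and $1\ll K\ll T$. Let the $\xi_t$ be Rademacher signs.

We first recall Cover's (1965) argument that the minimax regret is $\Psi_0=\mathbb E\max_v\sum_t\xi_tv_t$. The random losses $-\xi_tx$ give the lower bound. For the upper bound, let $g_t\in[-1,1]$ be the observed subgradients and put

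$$\Psi_t=\mathbb E\max_v\Big[-\sum_{s\le t}g_sv_s+\sum_{s>t}\xi_sv_s\Big].$$

As a function of $g_t$, this is convex and $K$-Lipschitz. So the point $x_t=\frac12(\Psi_t(-1)-\Psi_t(1))$ is feasible and guarantees $g_tx_t+\Psi_t\le\Psi_{t-1}$. Summing bounds the regret by $\Psi_0$.

Next, linear programming duality and summation by parts give

$$\min_x\Big[\sum_t|x_t-u_t|+K\sum_{t\ge2}|x_t-x_{t-1}|\Big]=\max_v\sum_t\xi_tv_t,$$

where the maximum is over $|v_t|\le K$ and $|v_{t+1}-v_t|\le1$ with $v_1=v_{T+1}=0$. Divide positions by $\sqrt K$ and apply (12) with $\delta=1/K$ and $\lambda=1$. The left side has mean $(1+o(1))T\sqrt{K/\kappa}$.

This is a lower bound on $\Psi_0$, which has no endpoint conditions. Conversely, a maximizer for $\Psi_0$ can be extended to meet the endpoint conditions by adding $\lceil K\rceil$ rounds at each end. The added signs are independent of the maximizer and contribute zero in expectation. Since $K=o(T)$, the upper bound matches. ∎

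**Higher dimensions.** For the distance loss, the value of foresight stays bounded as the dimension grows.

**Proposition 10.** *Fix $d$, let $\xi_t\sim\mathcal N(0,\sigma^2I_d)$, and measure both loss and movement by Euclidean distance. Online gradient descent with step size $2\kappa S/T$ moves at most $2\kappa S$. Its expected regret is at most $1+o(1)$ times that of the best clairvoyant learner with budget $S$.*

*Proof.* Normalize as before. For a uniformly random unit vector $\omega$, we have $\|z\|\ge\sqrt d\,\mathbb E|\langle\omega,z\rangle|$. Applying (12) to each projection shows that a clairvoyant learner's expected loss per round is at least $\sqrt{d\lambda/\kappa}-\lambda-o(1)$. At $\lambda=d/(4\kappa)$ this is $d/(4\kappa)-o(1)$.

Started at $0$, gradient descent moves at most $2\kappa\delta$ per round, and its error satisfies

$$\mathbb E\|z_{t+1}\|^2\le\mathbb E\|z_t\|^2-4\kappa\delta\,\mathbb E\|z_t\|+d\delta+O(\delta^2).$$

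Summing bounds its expected loss per round by $d/(4\kappa)+o(1)$. ∎
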